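# Sharp Worst-Case Long-Delay Rates for Decentralized Control of Linear Mean-Field Systems with Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies infinite-horizon decentralized control of a discrete-time linear mean-field system with multiplicative noise. A fast controller observes the noise at once, and a slow controller observes it with delay $h$. The inputs are unconstrained, and the stage cost is strongly convex with a Lipschitz gradient. No stabilizability or mixing is assumed. Let $n$ be the state dimension, and let $c$ be the codimension of the subspace of fluctuations that the fast controller can stabilize alone. For $c\ge1$, a delay-free criterion separates two cases as $h\to\infty$. In the first, the optimal cost converges to the optimal cost with a deterministic slow input, with error $O(h^{-2^{1-c}})$. In the second, it grows at least like $h^{2^{-c}/n}$ (total cost) or $h^{2^{1-c}}$ (average cost). For every $1\le c\le n$, linear quadratic examples attain all these exponents. The error is $O(1/h)$ if the fast subsystem has no multiplicative noise, and it is exponentially small if that subsystem has no marginal mode. The proofs rest on a sharp lower bound for the growth of the stochastic Riccati difference equation.

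## 1 Introduction

Mean-field systems contain the expectations of the state and the inputs. Their centralized linear quadratic (LQ) theory is well developed; see [2] for continuous time and [3] for discrete time.

Less is known when information is delayed. A single delayed input with multiplicative noise was treated in [4], and networks with additive noise in [5]. Several controllers with different delays were considered in [6]. Qi, Liu, Zhang and Lv [1] added mean-field terms. They expressed the finite-horizon control through the delayed predictors of the state and through its mean, and left the infinite horizon for future work.

The appearance of predictors and the mean side by side raises a basic question. Formally, the mean is the predictor with infinite delay. A very slow controller should therefore behave like a deterministic one, as in the mixed problem of Hu and Tang [7]. On a finite horizon this is exact once the delay exceeds the horizon. Is it true on the infinite horizon, and how long must the delay be?

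The closest results come from inventory theory. Constant slow orders are asymptotically optimal for lost-sales models [8], with an exponentially small gap [9], and for dual sourcing [10]. Bai, Chen, Li and Stolyar [11] proved asymptotic optimality for fast-mixing Markov decision processes and, under further sufficient conditions, for linear-convex ones. Two difficulties arise for the systems of [1]: 1) the fast controller need not be able to stabilize the system; 2) its action creates new noise, which may enter directions that only the slow controller can correct.

For unconstrained inputs and smooth strongly convex costs, the contributions are as follows.

1. A necessary and sufficient delay-free condition is given for the optimal cost to stay bounded as $h\to\infty$, for both total and average cost.
2. Under this condition, the advantage of the slow controller over a deterministic one is $O(h^{-2^{1-c}})$ for $c\ge1$, and exponentially small for $c=0$. Otherwise the cost diverges at least at an explicit polynomial rate.
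3. The exponents are shown to be optimal in the worst case. In particular, with multiplicative noise the delay at which information loses its value can be doubly exponential in the dimension.

To our knowledge these rates, and the Riccati estimate behind them (Lemma 3), are new. Several ingredients have earlier sources. Averaging out the remote past and applying Jensen's inequality is the method of [9, 10]. Lemma 1 applies facial reduction [14] to a matrix-inequality test for stabilizability of the kind in [15]. The exponent $2^{1-c}$ occurs in the survival probability of decomposable critical branching processes [12], whose recursion is a diagonal analogue of (6) below. A similar halving occurs in Sturm's error bounds [13]. Lemma 2 is elementary and related to null controllability with vanishing energy [16].

Section 2 formulates the problem, and Section 3 studies delay-free auxiliary systems. Section 4 states the main results. Section 5 proves sharpness by an exactly solvable example, and Section 6 concludes. The Appendix contains the proofs of Theorems 1 and 2.

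**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm, and $\preceq$ is the semidefinite order. For a random vector $y$, put $\bar y=\mathbb Ey$, $\tilde y=y-\bar y$ and $\|y\|^2=\mathbb E|y|^2$. For a sequence, $\|y\|_{\ell^2}^2=\sum_\tau\|y(\tau)\|^2$. Positive constants $C,\kappa,\gamma$ may change from line to line. They depend on the system, the cost and the initial state, but not on the delay or on time.

## 2 Problem Formulation

Let $\omega(\tau)=(\omega_1(\tau),\dots,\omega_r(\tau))$ be i.i.d. with zero mean and identity covariance, and put $\omega_0(\tau)=1$. Write $z=(x,u,v)$, where $x\in\mathbb R^n$ is the state, $u$ is the fast input and $v$ is the slow input. Consider

$$x(\tau+1)=\sum_{a=0}^r\omega_a(\tau)\big[A_a\tilde x(\tau)+B_a\tilde u(\tau)+D_a\tilde v(\tau)+M_a\bar z(\tau)+f_a\big],\qquad x(0)=\beta\in\mathbb R^n.\tag{1}$$

The coefficients are arbitrary constant matrices and vectors. The dynamics of [1] have this form with $r=1$ and $f_a=0$.

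**Assumption 1.** The inputs are square integrable. The input $u(\tau)$ is a function of $\omega(0),\dots,\omega(\tau-1)$, and $v(\tau)$ is a function of $\omega(0),\dots,\omega(\tau-h-1)$. Here $2\le h\le\infty$, and $h=\infty$ means that $v$ is deterministic.

The resulting trajectories are called *$h$-admissible*. The stage cost is $\Phi(z)=\mathbb E\,\ell(\tilde z,\bar z)$.

**Assumption 2.** The function $\ell$ is $\alpha_1$-strongly convex with $\alpha_1>0$, and its gradient is $\alpha_2$-Lipschitz.

Since $z\mapsto(\tilde z,\bar z)$ is an isometry, $\Phi$ has the same two properties on $L^2$. Its gradient $\nabla\Phi(z)$ is $\sigma(z)$-measurable. The quadratic cost of [1] satisfies Assumption 2 when $Q$, $Q+\bar Q$, $\mathcal R_i$ and $\mathcal R_i+\bar{\mathcal R}_i$ are positive definite.

**Problem 1 (total cost).** Let all $f_a=0$ and $\min\ell=\ell(0)=0$. Determine the behavior as $h\to\infty$ of
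$$V_h(\beta)=\inf\sum_{\tau=0}^\infty\Phi(z(\tau)),$$
where the infimum is over $h$-admissible trajectories from $\beta$.

**Problem 2 (average cost).** For arbitrary $f_a$, do the same for
$$J_h=\inf\ \limsup_{\Gamma\to\infty}\frac1\Gamma\sum_{\tau=0}^{\Gamma-1}\Phi(z(\tau)),$$
where the infimum is over $h$-admissible trajectories and over $\beta$.

Both values are nondecreasing in $h$ and may be infinite. The Appendix shows that $J_h$ is the least steady-state cost.

**Remark 1.** Any number of controllers can be accommodated. Those with delays at least $h$ are grouped into $v$, and the optimal cost then lies between the values for $h$ and $\infty$. A controller with a fixed delay, and with prescribed initial inputs as in [1], becomes part of $u$ once its pending inputs are appended to the state. To restore Assumption 2, move a small multiple of the square of the applied input onto the pending ones. This changes the total cost by a constant and leaves the steady-state cost unchanged. The numbers $n$ and $c$ then refer to the augmented system.

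## 3 Stabilizable Subspace and Growth of the Riccati Equation

We use auxiliary systems of the form

$$\xi(k+1)=\sum_{a=0}^r\omega_a(k)L_aw(k),\qquad w=(\xi,\mu),\tag{2}$$

with input $\mu$. Solutions are square integrable, and $w(k)$ depends only on the noise before time $k$. The first lemma is a Kalman-type decomposition under a linear constraint $Hw=0$.

**Lemma 1.** For any $L_a$ and $H$, there are matrices $K,G_a,\Lambda$ and a possibly empty matrix $N$ of full column rank with the following properties, where $\mathcal X=\ker N^T$.

(a) If $\xi\in\mathcal X$ and $w=(\xi,K\xi)$, then $Hw=0$ and all $L_aw\in\mathcal X$. Moreover, $\sum_a|L_aw|_*^2\le\rho^2|\xi|_*^2$ for a fixed $\rho\in(0,1)$ and a fixed inner-product norm $|\cdot|_*$ on $\mathcal X$.

(b) For every $w$, $\;N^T\xi=\sum_aG_a^TN^TL_aw+\Lambda Hw$.

(c) The $G_a$ are block upper triangular for a common partition, and $\sum_aG_{a,jj}G_{a,jj}^T\preceq I$ for each $j$.

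*Proof.* Choose $N$ of largest rank for which (b) and (c) can be satisfied. If $\mathcal X=0$, we are done. Otherwise put
$$\mathcal Z=\{w:\ Hw=0,\ N^TL_aw=0\text{ for all }a\}.$$
By (b), $w\in\mathcal Z$ implies $\xi\in\mathcal X$. Consider the convex cone of symmetric operators on $\mathcal X$
$$\mathcal C=\Big\{Z_{\xi\xi}-\sum_aL_aZL_a^T:\ Z\succeq0,\ \operatorname{ran}Z\subset\mathcal Z\Big\}.$$

Suppose that some $Z$ gives a positive definite element of $\mathcal C$. Then $X=Z_{\xi\xi}$ is positive definite on $\mathcal X$. With $K=Z_{\mu\xi}X^{-1}$, the Schur complement gives $Z\succeq\binom IKX\binom IK^T$. Hence $(\xi,K\xi)\in\mathcal Z$ for $\xi\in\mathcal X$, and $\hat L_a=L_a\binom IK$ satisfies $\sum_a\hat L_aX\hat L_a^T\prec X$. The positive map $Y\mapsto\sum_a\hat L_aY\hat L_a^T$ therefore has spectral radius below one. The Lyapunov equation for its adjoint yields $|\cdot|_*$, and (a) holds.

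Suppose instead that $\mathcal C$ has no positive definite element. Separation gives a nonzero positive semidefinite operator $R^TR$ on $\mathcal X$ whose pairing with $\mathcal C$ is nonpositive. We take the rows of $R$ to be independent and in $\mathcal X$. The choice $Z=ww^T$ shows that $|R\xi|^2\le\sum_a|RL_aw|^2$ on $\mathcal Z$. Thus there are matrices $W_a$ with
$$\sum_aW_aW_a^T\preceq I,\qquad R\xi=\sum_aW_aRL_aw\quad\text{on }\mathcal Z.$$

Apply Brouwer's theorem to $Y\mapsto Y+\sum_aW_a^TYW_a$, normalized to trace one. It gives a nonzero $Y\succeq0$ with $\sum_aW_a^TYW_a=\lambda Y$, and taking traces shows $\lambda\le1$. Write $Y=O^TO$ with $O$ of full row rank. Then $\sum_a|OW_ay|^2\le|Oy|^2$ for all $y$, so $OW_a=U_a^TO$ with $\sum_aU_aU_a^T\preceq I$.

Put $R'=OR$. The linear map $w\mapsto R'\xi-\sum_aU_a^TR'L_aw$ vanishes on $\mathcal Z$. It therefore equals $\sum_aX_a^TN^TL_aw+\Lambda'Hw$ for some matrices $X_a,\Lambda'$. So (b) and (c) hold for
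$$[\,N\ \ R'^T\,],\qquad\begin{bmatrix}G_a&X_a\\0&U_a\end{bmatrix}.$$
The rows of $R'$ are independent and orthogonal to the columns of $N$. This contradicts the maximality of the rank. ∎

For $r=0$, property (c) shows that $G_0$ has spectral radius at most one. The next lemma treats that case.

**Lemma 2.** Let $G\in\mathbb R^{d\times d}$ have spectral radius at most one, and let $\eta(k)=G^T\eta(k+1)+y(k)$.

(i) For every integer $T\ge1$,
$$|\eta(0)|^2\le \frac CT\sum_{k=0}^{dT}|\eta(k)|^2+CT^{2d-1}\sum_{k=0}^{dT-1}|y(k)|^2.$$

(ii) If $\eta$ is square summable and $\eta(0)=0$, then $|\eta(k)|\le C(1+k)^d\|y\|_{\ell^2}$.

*Proof.* (i) Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $G$, and let $\sigma$ be the forward shift. Then $\prod_j(1-\lambda_j\sigma)\eta=\operatorname{adj}(I-\sigma G^T)y$. Put
$$m_j=\frac1T\sum_{i=1}^T(\lambda_j\sigma)^i,\qquad p_j=\sum_{i=0}^{T-1}\Big(1-\frac iT\Big)(\lambda_j\sigma)^i,$$
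so that $1-m_j=(1-\lambda_j\sigma)p_j$. It follows that
$$\eta=\Big[1-\prod_j(1-m_j)\Big]\eta+\Big[\prod_jp_j\Big]\operatorname{adj}(I-\sigma G^T)\,y.$$
By Young's convolution inequality, the coefficient vectors of the two brackets have norms at most $2^dT^{-1/2}$ and $T^{d-1/2}$. Evaluate at time $0$ and apply the Cauchy–Schwarz inequality.

(ii) Split $G^T$ spectrally. On the part inside the unit disc, $\eta(k)=\sum_{i\ge0}(G^T)^iy(k+i)$. On the part on the unit circle, solve forward from $\eta(0)=0$ and use $|(G^T)^{-i}|\le C(1+i)^{d-1}$. ∎

The **fast subsystem** is (2) with $L_a=[A_a\ B_a]$. Let $\mathcal S$ be the subspace of deterministic initial states from which it has a solution with $\|w\|_{\ell^2}<\infty$, and put
$$c=n-\dim\mathcal S.$$
We say that it has *no marginal mode* if $\mathcal S$ is unchanged when all $L_a$ are multiplied by some $\lambda\in(0,1)$. This includes the case $c=0$. Define $\varepsilon(h)$ by the first applicable line of

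$$\varepsilon(h)=\begin{cases}e^{-\gamma h}&\text{if there is no marginal mode},\\ h^{-1}&\text{if }A_a=0\text{ and }B_a=0\text{ for all }a\ge1,\\ h^{-2^{1-c}}&\text{otherwise}.\end{cases}\tag{3}$$

Here $\gamma>0$ is sufficiently small. The Riccati difference equation of the fast subsystem is

$$P_0=0,\qquad \xi^TP_{T+1}\xi=\min_\mu\Big\{|w|^2+\sum_a(L_aw)^TP_TL_aw\Big\}.\tag{4}$$

The following estimate is the main step of the paper.

**Lemma 3.** Apply Lemma 1 to the fast subsystem with $H=0$. Then $\ker N^T=\mathcal S$, and $|N^T\xi|^2\le C\varepsilon(T)\,\xi^TP_T\xi$ for all $\xi$ and all $T\ge1$. Consequently, every solution satisfies

$$\|N^T\xi(k)\|^2\le C\varepsilon(T)\sum_{j=k}^{k+T-1}\|w(j)\|^2.\tag{5}$$

*Proof.* By dynamic programming, the sum in (5) is at least $\mathbb E[\xi(k)^TP_T\xi(k)]$. It thus suffices to bound $\Pi_T=N^TP_T^{-1}N$ by $C\varepsilon(T)I$. Let $d=\operatorname{rank}N$. The case $d=0$ follows from Lemma 1(a). Otherwise scale $N$ so that $N^TN\preceq I$. Then $0\prec\Pi_{T+1}\preceq\Pi_T\preceq I$.

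*Step 1: a quadratic matrix inequality.* Put $\mathcal G(X)=\sum_aG_a^TXG_a$. For any $y,y'\in\mathbb R^d$, Lemma 1(b) gives
$$\begin{aligned}2y^TN^T\xi&=2(y-y')^TN^T\xi+2\sum_a(NG_ay')^TL_aw\\&\le|y-y'|^2+y'^T\mathcal G(\Pi_T)y'+|\xi|^2+\sum_a(L_aw)^TP_TL_aw.\end{aligned}$$
Choose the minimizing $\mu$ in (4), subtract $\xi^TP_{T+1}\xi$, and maximize over $\xi$. We obtain
$$y^T\Pi_{T+1}y\le|y-y'|^2+y'^T\mathcal G(\Pi_T)y'.$$
The choice $y=(I+\Pi_{T+1})y'$ yields

$$\Pi_{T+1}+\Pi_{T+1}^2\preceq\mathcal G(\Pi_T).\tag{6}$$

*Step 2: the first block.* Let $X_{\cdot i}$ denote the $i$th block column of $X$. For $X\succeq0$, Lemma 1(c) and the symmetry of $X$ give

$$\operatorname{tr}\mathcal G(X)_{jj}=\sum_a\sum_{i,k\le j}\operatorname{tr}\big(G_{a,ij}^TX_{ik}G_{a,kj}\big)\le\operatorname{tr}X_{jj}+C\sum_{i<j}|X_{\cdot i}|.\tag{7}$$

By (6) and (7), the numbers $t_T=\operatorname{tr}(\Pi_T)_{11}\le d$ satisfy $t_{T+1}+t_{T+1}^2/d\le t_T$. Hence $1/t_{T+1}-1/t_T\ge1/(2d)$, and $t_T\le2d/T$.

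*Step 3: whole block columns.* Put $X=T^{-1}\sum_{k=T+1}^{2T}\Pi_k$ and $b_j=|X_{\cdot j}|$. The square of an average of symmetric matrices is at most the average of their squares. Averaging (6) therefore gives
$$X+X^2\preceq\mathcal G(X)+\mathcal G(\Pi_T)/T.$$
Take the trace of the $(j,j)$ block and note that $\operatorname{tr}(X^2)_{jj}=b_j^2$. By (7),
$$b_1^2\le\frac{t_T}T\le\frac{2d}{T^2},\qquad b_j^2\le C\sum_{i<j}b_i+\frac CT\quad(j\ge2).$$
Induction gives $b_j\le CT^{-2^{1-j}}$. There are at most $d$ blocks and $\Pi_{2T}\preceq X$, so $|\Pi_T|\le CT^{-2^{1-d}}$.

Letting $T\to\infty$ shows that every square-summable solution has $N^T\xi(0)=0$. Together with Lemma 1(a), this gives $\ker N^T=\mathcal S$ and $d=c$. The third line of (3) is proved.

*Step 4: the other two lines.* Every possible $N$ has kernel $\mathcal S$, so we may choose a convenient one.

If $L_a=0$ for $a\ge1$, apply Lemma 1 with $r=0$. Then apply Lemma 2(i), with $\eta=N^T\xi$ and $y=0$, along the optimal trajectory for $P_{cT+1}$. This gives the rate $1/T$.

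If there is no marginal mode, apply Lemma 1 to the matrices $\lambda L_a$. After multiplying the resulting $G_a$ by $\lambda$, property (b) holds for the $L_a$, and $\sum_aG_{a,jj}G_{a,jj}^T\preceq\lambda^2I$. Rescaling the block columns of $N$ makes the off-diagonal blocks arbitrarily small. We may thus assume $\sum_aG_aG_a^T\preceq\lambda I$. Then (6) gives $\operatorname{tr}\Pi_{T+1}\le\lambda\operatorname{tr}\Pi_T$. ∎

**Remark 2.** The square in (6) controls a whole block column, including its off-diagonal part. This is what limits the loss to one square root per block, even when the blocks resonate.

The last lemma of this section turns an almost stabilizable trajectory into a stable one.

**Lemma 4.** In the setting of Lemma 1, let $w(k)$, $k_0\le k\le l$, solve (2). Suppose that $\|N^T\xi(k)\|+\|Hw(k)\|\le\delta_k$, where $\delta_k$ is nondecreasing. Let $\hat\xi(k_0)$ be an $\mathcal X$-valued function of the noise before $k_0$, with $\|\hat\xi(k_0)-\xi(k_0)\|\le\delta_{k_0}$. Then there is a solution $\hat w(k)$, $k\ge k_0$, from $\hat\xi(k_0)$ with $H\hat w=0$ and
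$$\|\hat w(k)-w(k)\|\le C\delta_{k+1}\quad(k<l),\qquad\|\hat w(k)\|\le C\rho^{k-l}\big(\delta_l+\|\xi(l)\|\big)\quad(k\ge l).$$
Its input is a deterministic linear function of $(\hat\xi(k),w(k))$ for $k<l$, and of $\hat\xi(k)$ for $k\ge l$.

*Proof.* For $k<l$, let $w'(k)=(\xi'(k),\mu'(k))$ be the orthogonal projection of $w(k)$ onto $\mathcal Z$. Since $\sum_a\|N^TL_aw(k)\|^2=\|N^T\xi(k+1)\|^2$, we have $\|w'(k)-w(k)\|\le C\delta_{k+1}$. Let $\xi'(l)$ be the projection of $\xi(l)$ onto $\mathcal X$.

Put $\Delta=\hat\xi-\xi'$. Use $\hat\mu=\mu'+K\Delta$ before time $l$, and $\hat\mu=K\hat\xi$ from time $l$ on. Then $\hat w(k)\in\mathcal Z$ for all $k$. For $k<l$,
$$\Delta(k+1)=\sum_a\omega_a(k)\hat L_a\Delta(k)+\Big[\sum_a\omega_a(k)L_aw'(k)-\xi'(k+1)\Big].$$
The bracket lies in $\mathcal X$ and has norm at most $C\delta_{\min(k+2,l)}$. Lemma 1(a) gives $\|\Delta(k)\|\le C\delta_{\min(k+1,l)}$ for $k\le l$, and geometric decay of $\hat\xi$ afterwards. ∎

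## 4 Optimal Decentralized Control with Long Delay

### 4.1 Orthogonal Decomposition Approach

We decompose a trajectory according to the *oldest* noise on which each component depends. For $s<\tau$, put
$$z^s(\tau)=\mathbb E[z(\tau)\mid\omega(s),\dots,\omega(\tau-1)]-\mathbb E[z(\tau)\mid\omega(s+1),\dots,\omega(\tau-1)].$$
This lies in the space $\mathcal W^s(\tau)$ of square-integrable functions of $\omega(s),\dots,\omega(\tau-1)$ whose integral in $\omega(s)$ vanishes. For fixed $\tau$, these spaces are orthogonal to each other and to the constants, and
$$z(\tau)=\bar z(\tau)+\sum_{s<\tau}z^s(\tau).$$
From now on, $N$ and $K$ belong to the fast subsystem, and $l=\lfloor h/2\rfloor$.

**Lemma 5.** System (1) is equivalent to

$$\begin{aligned}\bar x(\tau+1)&=M_0\bar z(\tau)+f_0,\\ x^s(s+1)&=\sum_{a\ge1}\omega_a(s)\big(M_a\bar z(s)+f_a\big),\\ x^s(\tau+1)&=\sum_{a\ge0}\omega_a(\tau)[A_a\ B_a\ D_a]\,z^s(\tau),\qquad\tau>s.\end{aligned}\tag{8}$$

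For finite $h$, every $h$-admissible trajectory satisfies

$$\|N^Tx^s(\tau)\|^2\le C\varepsilon(h)\sum_{j>s}\|z^s(j)\|^2,\qquad s<\tau\le s+l.\tag{9}$$

*Proof.* Multiplication by $\omega_a(\tau)$ maps $\mathcal W^s(\tau)$ into $\mathcal W^s(\tau+1)$. Comparing components in (1) therefore gives (8).

For $s<\tau\le s+h$, the input $v(\tau)$ depends only on the noise before time $s$, so $v^s(\tau)=0$. During these $h$ steps, $(x^s,u^s)$ solves the fast subsystem. Apply (5) with $T=l$. ∎

### 4.2 Convergence and Divergence Rates

Let $\mathcal S_{\rm m}$ be the subspace of those $\beta$ for which some deterministic square-summable sequence $\bar z$ satisfies

$$\bar x(0)=\beta,\qquad\bar x(\tau+1)=M_0\bar z(\tau),\qquad M_a\bar z(\tau)\in\mathcal S\quad(a\ge1).\tag{10}$$

In words, the mean can be steered to zero while creating only noise that the fast controller can remove.

**Theorem 1 (total cost).** Consider Problem 1 under Assumptions 1 and 2, with $\varepsilon(h)$ as in (3).

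(i) If $\beta\notin\mathcal S_{\rm m}$, then $V_\infty(\beta)=\infty$ and $V_h(\beta)\ge\kappa\,\varepsilon(h)^{-1/(2n)}$.

(ii) If $\beta\in\mathcal S_{\rm m}$, then $V_\infty(\beta)<\infty$. For each $h\le\infty$ there is a unique optimal trajectory $z^{(h)}$, and
$$0\le V_\infty(\beta)-V_h(\beta)\le C\varepsilon(h),\qquad\|z^{(h)}-z^{(\infty)}\|_{\ell^2}^2\le C\varepsilon(h).$$

For the average cost, (10) is replaced by a linear system for a single vector $\bar z=(\bar x,\bar u,\bar v)$:

$$\bar x=M_0\bar z+f_0,\qquad M_a\bar z+f_a\in\mathcal S\quad(a\ge1).\tag{11}$$

**Theorem 2 (average cost).** Consider Problem 2 under Assumptions 1 and 2.

(i) If (11) has no solution, then $J_\infty=\infty$ and $J_h\ge\kappa/\varepsilon(h)-C$.

(ii) If (11) has a solution, then $J_\infty$ is finite and is attained with a constant slow input. Moreover,
$$0\le J_\infty-J_h\le C\varepsilon(h).$$

(iii) Replace Assumption 2 by the condition that $\ell$ is convex and $\kappa|y|^2-C\le\ell(y)\le C(1+|y|^2)$. Then (i) still holds, and (ii) holds with the bound $C(\varepsilon(h)^{1/3}+h^{-1})$.

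*Proof.* Both theorems are proved in the Appendix. ∎

**Remark 3.** Marginal modes are exceptional. The stabilizable subspace of $(tA_a,tB_a)$ is nonincreasing in $t>0$, so such a mode exists for at most $n$ values of $t$. They do arise from structure, however. A stock or integrator that only the slow controller can adjust is one.

## 5 Numerical Example and Sharpness

**Theorem 3.** For every $1\le c\le n$, each of the following occurs for some system (1) with this value of $c$, scalar noise, and $\Phi(z)=\mathbb E|z|^2$:

$$\text{(a) }V_\infty(\beta)-V_h(\beta)\sim h^{-2^{1-c}},\qquad\text{(b) }V_h(\beta)\asymp h^{2^{-c}/n},$$
$$\text{(c) }J_\infty-J_h\sim h^{-2^{1-c}},\qquad\text{(d) }J_h\sim h^{2^{1-c}}.$$

For $c=1$, the fast subsystem in these examples has no multiplicative noise. Thus the polynomial exponents in the cost bounds of Theorem 1 and Theorem 2(i)–(ii) cannot be improved.

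*Proof.* Let $u=(u_0,\dots,u_{c-1})$ and let $v$ be scalar. Take the fluctuation dynamics
$$\begin{aligned}\tilde x_j(\tau+1)&=\tilde x_j(\tau)+\tilde u_j(\tau)+\eta_j(\tau),\qquad1\le j<c,\\ \tilde x_c(\tau+1)&=\tilde x_c(\tau)+\tilde v(\tau)+\eta_c(\tau),\end{aligned}$$
and $\tilde x_j(\tau+1)=0$ for $j>c$. The noise terms are
$$\eta_1(\tau)=\omega(\tau)m(\tau),\qquad\eta_j(\tau)=\omega(\tau)\tilde u_{j-1}(\tau)\quad(j\ge2).$$
Here $m(\tau)$ is an affine function of $\bar z(\tau)$. It is chosen below, together with the mean dynamics.

In the fast subsystem, $\mathbb E\xi_c^2$ is nondecreasing, with increments $\mathbb E\mu_{c-1}^2$ if $c\ge2$. Square summability forces $\xi_c=0$ and $\mu_{c-1}=0$. Repeating the argument gives $\mathcal S=\{\xi_1=\dots=\xi_c=0\}$, which has codimension $c$.

*The least fluctuation cost.* Write $[y]=\|y\|_{\ell^2}^2$ in Problem 1. In Problem 2 we work in steady state (Appendix B, Step 1) and write $[y]=\|y(0)\|^2$.

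Suppose that $y(\tau+1)=y(\tau)+\mu(\tau)+\eta(\tau)$, with $\eta(\tau)$ orthogonal to $y(\tau)$ and $\mu(\tau)$. In Problem 1, suppose also that $y(0)=0$. Then $[y]=[y+\mu]+[\eta]$, and hence

$$[y]+(p^2-p)[\mu]=p[\eta]+[y+p\mu]\qquad\text{for every }p.\tag{12}$$

First take $y(\tau)=\tilde x_c(\tau)-\sum_{i=1}^h\eta_c(\tau-i)$, with $\eta_c=0$ at negative times in Problem 1. This variable is known to the slow controller. It satisfies
$$y(\tau+1)=y(\tau)+\tilde v(\tau)+\eta_c(\tau-h),\qquad[\tilde x_c]=[y]+h[\eta_c].$$
With $p=\varphi=(1+\sqrt5)/2$, identity (12) gives $[\tilde x_c]+[\tilde v]\ge q_c[\eta_c]$, where $q_c=h+\varphi$.

For $j<c$, define $q_j>1$ by $q_j^2-q_j=1+q_{j+1}$. Since $[\eta_{j+1}]=[\tilde u_j]$, identity (12) gives
$$[\tilde x_j]+[\tilde u_j]+q_{j+1}[\eta_{j+1}]\ge q_j[\eta_j].$$
All these inequalities are equalities for the stabilizing feedback $\tilde u_j=-\tilde x_j/q_j$, $\tilde v=-y/\varphi$, $\tilde u_0=0$. The least fluctuation cost is therefore exactly $q_1[m]$. Since $q_j\sim\sqrt{q_{j+1}}$, we have $q_1\sim h^{2^{1-c}}$.

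*The four cases.* In (a) and (b), take $\beta=(1,0,\dots,0)^T$.

(a) Let $\bar x(\tau+1)=0$ and $m=\bar x_1+\bar u_0$. Then $V_\infty=2$, and
$$V_h=1+\min_t\{t^2+q_1(1+t)^2\}=2-\frac1{1+q_1}.$$

(b) Let $m=\bar u_0$, and let the mean be a chain of integrators:
$$\bar x_j(\tau+1)=\bar x_j(\tau)+\bar x_{j+1}(\tau)\quad(j<n),\qquad\bar x_n(\tau+1)=\bar x_n(\tau)+\bar u_0(\tau).$$
Condition (10) forces $\bar u_0=0$, so $\beta\notin\mathcal S_{\rm m}$. Theorem 1(i) gives the lower bound.

For the upper bound, let $\bar x_1(\tau)=\psi(\tau/T)$ with $T\ge1$. Here $\psi$ is smooth, equals $1$ on $[0,n]$, and vanishes on $[n+1,\infty)$. The other states and $\bar u_0$ are the successive differences of $\bar x_1$, so $\bar u_0=O(T^{-n})$. The cost is at most $C(T+q_1T^{1-2n})$. Take $T=q_1^{1/(2n)}$.

(c) Let $\bar x(\tau+1)=0$ and $m=1+\bar u_0$. Then $J_h=1-1/(1+q_1)$ and $J_\infty=1$.

(d) Let $\bar x(\tau+1)=0$ and $m=1$. Then $J_h=q_1$. ∎

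In case (c), the slow controller's information saves at most 1% of the cost exactly when $q_1\ge99$. The recursion $q_{j+1}=q_j^2-q_j-1$ gives the least such delay.

| $c$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| least $h$ | 98 | 9700 | $\approx9.4\times10^{7}$ | $\approx8.9\times10^{15}$ | $\approx7.8\times10^{31}$ |

At each stage, the fast controller removes a disturbance slowly and so passes only a little noise to the next stage. Balancing these two costs takes one square root per stage.

## 6 Conclusion

For linear mean-field systems with unconstrained inputs and smooth strongly convex costs, we have characterized when the optimal cost stays bounded as one delay grows. In that case the slow controller can asymptotically be replaced by a deterministic one. The worst-case rates of convergence and divergence have been found exactly.

Three questions remain open: the exact exponent of an individual marginal system, the optimality of the bound in Theorem 2(iii), and the case of semidefinite state weights.

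## Appendix A: Proof of Theorem 1

Apply Lemma 1 to the mean system, with $r=0$, $L_0=M_0$ and $H\bar z=(N^TM_a\bar z)_{a\ge1}$. Denote the resulting matrices by $N_{\rm m},K_{\rm m},G_{\rm m},\Lambda_{\rm m}$. Along any mean trajectory, $\eta=N_{\rm m}^T\bar x$ satisfies

$$\eta(\tau)=G_{\rm m}^T\eta(\tau+1)+\Lambda_{\rm m}H\bar z(\tau).\tag{13}$$

Lemma 1(a), together with Lemma 2(i) for $y=0$ and $T\to\infty$, shows that $\mathcal S_{\rm m}=\ker N_{\rm m}^T$.

By (8), $\|N^Tx^s(s+1)\|=|H\bar z(s)|$. Summing (9) over $s$ and using orthogonality gives, for every $h$-admissible $z$,

$$\|H\bar z\|_{\ell^2}^2\le C\varepsilon(h)\|z\|_{\ell^2}^2.\tag{14}$$

**Part (i).** Apply Lemma 2(i) to (13), with $T=\lceil\varepsilon(h)^{-1/(2n)}\rceil$. By (14),
$$0<|N_{\rm m}^T\beta|^2\le C\big(T^{-1}+T^{2n-1}\varepsilon(h)\big)\|z\|_{\ell^2}^2\le C\varepsilon(h)^{1/(2n)}\|z\|_{\ell^2}^2.$$
The cost is at least $\frac{\alpha_1}2\|z\|_{\ell^2}^2$, and $V_\infty\ge V_h$ for every $h$. This proves (i).

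**Part (ii).**

*Step 1: the optimum with deterministic slow input.* Consider the feedback

$$(\bar u,\bar v)=K_{\rm m}\bar x,\qquad\tilde u=K\tilde x,\qquad\tilde v=0.\tag{15}$$

By Lemma 1(a), it preserves the conditions $\bar x\in\mathcal S_{\rm m}$ and $\tilde x\in\mathcal S$. From such a state, its total cost is at most $C\|x\|^2$. Hence $V_\infty(\beta)<\infty$. The square-summable $h$-admissible trajectories from $\beta$ form a nonempty closed affine set, so strong convexity gives a unique minimizer $z^{(h)}$.

Write $z^*=z^{(\infty)}$. It satisfies (9) and (14) for every $h$. Hence $\tilde x^*(\tau)\in\mathcal S$ and $H\bar z^*=0$, and so $\bar x^*(\tau)\in\mathcal S_{\rm m}$. Switching to (15) at time $\tau$ cannot lower the cost. Therefore
$$\sum_{j\ge\tau}\|z^*(j)\|^2\le C\|z^*(\tau)\|^2,$$
and these tail sums decay geometrically.

Put $g(\tau)=\nabla\Phi(z^*(\tau))$. Since $\nabla\Phi(0)=0$, we have $\|g(\tau)\|\le Ce^{-\gamma\tau}$. By optimality, $g$ is orthogonal to every square-summable $\infty$-admissible trajectory from $0$.

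*Step 2: removing the slow controller's information.* The difference $\zeta=z^{(h)}-z^*$ is an $h$-admissible trajectory from $0$. Put $\delta=\varepsilon(h)^{1/2}\|\zeta\|_{\ell^2}$. We construct a nearby $\infty$-admissible trajectory $\hat\zeta$, component by component.

By (13), (14) and Lemma 2(ii), the mean of $\zeta$ satisfies the hypothesis of Lemma 4 with $\delta_\tau=C(1+\tau)^n\delta$. Apply that lemma from the state $0$, with cut-off $l$. We obtain a square-summable mean trajectory $\nu$ with $H\nu=0$ and
$$|\nu(\tau)-\bar\zeta(\tau)|\le C(1+\tau)^n\delta\qquad(\tau<l).$$

Start the component $\hat\zeta^s$ at time $s+1$ from the state $\sum_{a\ge1}\omega_a(s)M_a\nu(s)$, which lies in $\mathcal S$. Give it zero slow input.

- For $s<l$, apply Lemma 4 to the fast part of $\zeta^s$, with cut-off $l$. By (9) and the last display, the hypothesis holds with the constant bound $C(1+s)^n\delta$.
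- For $s\ge l$, use the feedback $K$.

The construction is linear, so $\hat\zeta^s(\tau)\in\mathcal W^s(\tau)$. By (8), $\hat\zeta=\nu+\sum_s\hat\zeta^s$ is an $\infty$-admissible trajectory from $0$. Summing the bounds of Lemma 4 gives
$$\|\hat\zeta(\tau)-\zeta(\tau)\|\le C(1+\tau)^{n+1}\delta\quad(\tau<l),\qquad\|\hat\zeta\|_{\ell^2}\le Cl^{n+2}\|\zeta\|_{\ell^2}.$$

*Step 3: conclusion.* Since $g$ is orthogonal to $\hat\zeta$ and decays exponentially,
$$|\langle g,\zeta\rangle|=|\langle g,\zeta-\hat\zeta\rangle|\le C\delta+Cl^{n+2}e^{-\gamma l}\|\zeta\|_{\ell^2}\le C\varepsilon(h)^{1/2}\|\zeta\|_{\ell^2}.$$
In the exponential case, the constant $\gamma$ in (3) is decreased if necessary. Strong convexity gives

$$0\ge V_h-V_\infty\ge\langle g,\zeta\rangle+\tfrac{\alpha_1}2\|\zeta\|_{\ell^2}^2.\tag{16}$$

Thus $\|\zeta\|_{\ell^2}\le C\varepsilon(h)^{1/2}$, and $V_\infty-V_h\le|\langle g,\zeta\rangle|\le C\varepsilon(h)$. ∎

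## Appendix B: Proof of Theorem 2

Steps 1–3 and 5 use only the hypothesis of part (iii). Under it, $\Phi$ is convex, coercive, weakly lower semicontinuous, and Lipschitz on bounded subsets of $L^2$.

*Step 1: reduction to steady state.* Extend the noise to $\tau\in\mathbb Z$, and let $\theta$ be the time shift. Let $\mathcal A_h$ be the closed affine set of square-integrable $z$ such that:

- $z$ depends only on the noise before time $0$;
- $v$ depends only on the noise before time $-h$, and is constant if $h=\infty$;
- $z(\tau)=\theta^\tau z$ satisfies the recursion (1).

We claim that $J_h=\min_{\mathcal A_h}\Phi$, where $\min\emptyset=\infty$.

If $z\in\mathcal A_h$, then $\mathbb E[\theta^\tau z\mid\omega(0),\dots,\omega(\tau-1)]$ is an $h$-admissible trajectory from $\bar x$. By Jensen's inequality, each of its stage costs is at most $\Phi(z)$.

Conversely, take an $h$-admissible trajectory with finite average cost, and put $z_\Gamma=\Gamma^{-1}\sum_{\tau<\Gamma}\theta^{-\tau}z(\tau)$. By convexity, $\Phi(z_\Gamma)$ is at most the average of the first $\Gamma$ stage costs. The variable $z_\Gamma$ has the required measurability. It satisfies the steady-state equation up to an error of norm at most $(\|x(\Gamma)\|+|\beta|)/\Gamma$, which is $O(\Gamma^{-1/2})$ by coercivity. A weak limit point therefore lies in $\mathcal A_h$ and has no greater cost. This proves the claim.

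*Step 2: the criterion.* By martingale convergence, the decomposition of Section 4.1 holds in steady state, with $s$ ranging over all integers below $\tau$. Put $z_0=\bar z$ and $z_k=z^0(k)$ for $k\ge1$. Then
$$z=z_0+\sum_{k\ge1}\theta^{-k}z_k,\qquad\|z\|^2=\sum_{k\ge0}\|z_k\|^2.$$
The steady-state equation is (8), with a constant mean and $s=0$. For $z\in\mathcal A_h$, we have $\bar x=M_0\bar z+f_0$, and (9) gives

$$\sum_{a\ge1}|N^T(M_a\bar z+f_a)|^2\le C\varepsilon(h)\|z\|^2.\tag{17}$$

If (11) is inconsistent, the left side is bounded below by a positive constant on the affine set $\{\bar x=M_0\bar z+f_0\}$. Coercivity then gives (i).

If (11) is consistent, take a solution $\bar z$ and set $u_k=Kx_k$, $v_k=0$ for $k\ge1$. This defines an element of $\mathcal A_\infty$. So $J_\infty$ is finite and is attained with a constant slow input. Assume this case from now on, and let $z^{(h)}$ minimize $\Phi$ on $\mathcal A_h$.

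*Step 3: approximation.* Let $z\in\mathcal A_h$, $\delta=\varepsilon(h)^{1/2}\|z\|$ and $1\le k\le l$. By (17), some solution of (11) lies within $C\delta$ of $\bar z$. Take it as the new mean, and apply Lemma 4 with cut-off $k$, using (9). This gives $\hat z\in\mathcal A_\infty$ with

$$\|\hat z_j-z_j\|\le C\delta\quad(0\le j<k),\qquad\|\hat z_j\|\le C\rho^{j-k}(\delta+\|z_k\|)\quad(j\ge k).\tag{18}$$

The same construction applies to the homogeneous system, in which all $f_a=0$.

We write $z^{<k}=\mathbb E[z\mid\omega(-k+1),\dots,\omega(-1)]$. This variable retains exactly the components $z_0,\dots,z_{k-1}$.

*Step 4: part (ii).* Let $z^*=z^{(\infty)}$ and $t_k=\sum_{j\ge k}\|z_j^*\|^2$. By (9), $x_k^*\in\mathcal S$ for all $k\ge1$. Define $z'\in\mathcal A_\infty$ by keeping the components of $z^*$ below $k$ and using the feedback $K$ from $k$ on.

Put $y=(z^*)^{<k}$. The gradient $\nabla\Phi(y)$ is a function of $\omega(-k+1),\dots,\omega(-1)$. It is therefore orthogonal to both $z^*-y$ and $z'-y$. Assumption 2 gives
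$$\Phi(y)+\tfrac{\alpha_1}2t_k\le\Phi(z^*)\le\Phi(z')\le\Phi(y)+C\|z_k^*\|^2.$$
Thus $t_k\le C(t_k-t_{k+1})$, and $t_k$ decays geometrically. For $g=\nabla\Phi(z^*)$, it follows that
$$\|g-g^{<k}\|\le\|g-\nabla\Phi(y)\|\le\alpha_2t_k^{1/2}\le Ce^{-\gamma k}.$$

Apply the homogeneous form of (18) to $\zeta=z^{(h)}-z^*$, with $k=l$. By optimality of $z^*$, the resulting $\hat\zeta$ is orthogonal to $g$. Hence
$$|\langle g,\zeta\rangle|=|\langle g,\zeta-\hat\zeta\rangle|\le C\big(\varepsilon(h)^{1/2}+e^{-\gamma l}\big)\|\zeta\|.$$
The argument of (16) now gives $J_\infty-J_h\le C\varepsilon(h)$.

*Step 5: part (iii).* Let $z=z^{(h)}$. Since $J_h\le J_\infty$, we have $\|z\|\le C$. For $T\le l$, let $\hat z\in\mathcal A_\infty$ be the average over $k=1,\dots,T$ of the elements given by (18). Put $z'=T^{-1}\sum_{k=1}^Tz^{<k}$. Jensen's inequality gives $\Phi(z')\le J_h$. By (18),
$$\|\hat z_j-z_j'\|\le C\delta\,\mathbf 1_{j<T}+\frac CT\sum_{k=1}^{\min(j,T)}\rho^{j-k}(\delta+\|z_k\|).$$
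Young's inequality yields $\|\hat z-z'\|\le C\big(\sqrt{T\varepsilon(h)}+1/T\big)$. Choose $T=\min\{l,\lceil\varepsilon(h)^{-1/3}\rceil\}$. Since $\Phi$ is Lipschitz on bounded sets,
$$J_\infty\le\Phi(\hat z)\le J_h+C\big(\varepsilon(h)^{1/3}+h^{-1}\big).\qquad∎$$
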